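# Hardest rectangles and Gaussian analogues for Poisson means in a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under information-normalized quadratic loss, the minimax risk for $n$ unrestricted Poisson means is $n$. We determine, up to universal constant factors, how far this risk falls when the mean vector lies in a compact convex set that contains a strictly positive point. The reduction is comparable to that in the hardest rectangular subproblem, to that in the hardest Gaussian version of these subproblems, and to that in the Gaussian problem obtained by the polydisc transform. It is also comparable to a Pinsker-type functional of log-concave priors. The constants do not depend on the dimension or on the set. The proof uses the recently established Kannan–Lovász–Simonovits inequality. We also settle a conjecture of MacGibbon on unweighted quadratic loss: linear estimators are within a constant factor of minimax on $\ell_1$-bodies, but not on $\ell_p$-balls with $1<p<2$.

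*Keywords and phrases:* constrained Poisson means, polydisc transform, hardest rectangular subproblems, log-concave priors.

*AMS subject classifications:* Primary 62C20; secondary 62F30.

## 1. Introduction

This work is motivated by a question of MacGibbon [17]: which Gaussian problem corresponds to the estimation of constrained Poisson means under the loss $\sum_i(\delta_i-\tau_i)^2/\tau_i$? She points out that an answer is needed before the Gaussian theory can be carried over to Poisson regression under smoothness conditions.

Johnstone and MacGibbon gave two partial answers. In [11] they adapted the hardest rectangle method of Donoho et al. [8] to convex sets that are rectangularly convex at the origin, that is, closed under lowering any coordinate. On such sets linear estimators are within a factor 1.251 of minimax. Order restrictions, smoothness conditions and lower bounds all fall outside this class.

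In [12] they extended the second order theory of Levit [15] and Bickel [1]. When a fixed regular set in $\mathbb R^n_+$ is dilated, the difference between $n$ and the minimax risk is governed by a Dirichlet eigenvalue. The same eigenvalue governs a Gaussian problem in $\mathbb R^{2n}$, obtained by the polydisc transform. These expansions are applied in [17] with a growing dimension, in order to obtain an analogue of Pinsker's theorem [20], but their remainders are controlled in [12] only for a fixed set.

Here we study the same difference, which we call the *gain*, without asymptotics. It is the largest uniform improvement on the observed counts that the constraint allows. Theorem 2.1 shows that, up to universal constants, both the polydisc correspondence and the hardest rectangle principle hold for the gain of every compact convex set containing a strictly positive point. The theorem also expresses the gain through means and covariances of log-concave priors. For example, under the restriction $0\le\tau_1\le\dots\le\tau_n\le m$ the gain has order $n^3/(n^2+m)$, for all $n$ and $m$.

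For Gaussian means in a bounded convex set, Neykov [19] found the order of the minimax risk. The order of the risk does not determine the order of the gain, and the Poisson problem has two further difficulties. Its polydisc preimage need not be convex, and each variance may range over many orders of magnitude. Passing to rectangles on which the variances are nearly constant can lose an unbounded factor when the set is not convex (Remark 2.2). The main task is to show that convexity prevents this loss.

Section 2 treats information-normalized loss. Section 3 treats quadratic loss and the conjecture in Remark 3.1 of [17].

## 2. Gaussian analogues under information-normalized loss

Let $X_1,\dots,X_n$ be independent Poisson variables with mean vector $\tau\in T\subset\mathbb R^n_+$. Let $\rho_P(T)$ be the minimax risk under the loss $\sum_i(\delta_i-\tau_i)^2/\tau_i$, where $0/0=0$ and $a/0=\infty$ for $a>0$. For $K\subset\mathbb R^d$, let $\rho_G(K)$ be the minimax quadratic risk for estimating $\theta\in K$ from $\theta+Z$. Throughout, $Z,Z'$ and $G$ are standard Gaussian vectors independent of everything else. The gains are
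$$\gamma_P(T)=n-\rho_P(T),\qquad \gamma_G(K)=d-\rho_G(K).$$
We write $a\lesssim b$ if $a\le Cb$ with a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

For $y=(y_1,\dots,y_n)\in(\mathbb R^2)^n$, put
$$R(y)=\left(|y_1|^2/2,\dots,|y_n|^2/2\right),\qquad \Omega=R^{-1}(T).$$
Apart from the factor $1/2$, this is the polydisc transform of [12].

For $b\in(0,\infty)^n$, put $D_b=\operatorname{diag}(b_i)$ and $T_b=T\cap\prod_i[b_i,2b_i]$. The Gaussian version of the subproblem $T_b$ has observation $N(\tau,D_b)$ and loss $\sum_i(\delta_i-\tau_i)^2/b_i$. Its minimax risk is $\rho_G(D_b^{-1/2}T_b)$. Infima over $b$ are restricted to $T_b\ne\emptyset$.

A prior is *log-concave* if it has a log-concave density on the affine hull of its support. If $\mu$ has mean $m\in(0,\infty)^n$ and covariance $\Sigma$, define
$$\Lambda_\mu=D_m^{-1/2}\Sigma D_m^{-1/2},\qquad \Gamma(\mu)=\operatorname{tr}(I+\Lambda_\mu)^{-1}.$$
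Let $\Gamma(T)$ be the infimum of $\Gamma(\mu)$ over log-concave priors on $T$ with positive mean. For independent exponential coordinates, $n-\Gamma(\mu)=\sum_i m_i/(1+m_i)$, which is the Pinsker functional of [11, 17].

**Theorem 2.1.** *Let $T\subset\mathbb R^n_+$ be compact and convex, and suppose that it contains a point with all coordinates positive. Then*
$$\gamma_P(T)\ \asymp\ \gamma_G(\Omega)\ \asymp\ \inf_b\gamma_P(T_b)\ \asymp\ \inf_b\gamma_G(D_b^{-1/2}T_b)\ \asymp\ \Gamma(T).\tag{2.1}$$

In particular, for a sequence of such sets $T_n\subset\mathbb R^n_+$, the estimator $X$ is asymptotically minimax if and only if $\Gamma(T_n)=o(n)$.

We recall four known results. Here $J(Y)$ denotes the Fisher information matrix of $Y$.

**(A)** For compact $K$, Brown's identity and the minimax theorem [1, 3] give $\gamma_G(K)=\min\operatorname{tr}J(\theta+Z)>0$, where the minimum is over priors on $K$. If $p$ is the density of $\theta+Z$ under a minimizing prior, then $y+\nabla\log p(y)$ is minimax.

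**(B)** Log-concavity is preserved by marginalization, convolution and weak limits [21]. A nonnegative log-concave variable has variance at most the square of its mean [13].

**(C)** If a centered vector $\xi$ has a log-concave density with respect to the standard Gaussian law, then $EF(\xi)\le EF(Z)$ for every convex $F$ (Hargé [9]).

**(D)** There is a universal $\kappa_0\ge2$ such that $\operatorname{Var}f(\xi)\le\kappa_0E|\nabla f(\xi)|^2$ for every log-concave $\xi$ with identity covariance and every locally Lipschitz $f$ with $Ef(\xi)^2<\infty$. This is the Kannan–Lovász–Simonovits inequality, proved by Bizeul et al. [2, Theorem 1.1] using a criterion of Song and Zhang.

Result (D) is used only in Step 3 below. With Klartag's earlier bound [14] in its place, that step loses a factor $\log(n+1)$.

For a bounded random vector $S$, call $\chi\in L^2$ a *score in the direction $v$* if
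$$E[v\cdot\nabla f(S)]=E[\chi f(S)]\quad\text{for all } f\in C^1.$$
Let $I_v(S)$ be the infimum of $E\chi^2$ over such scores. Conditioning $\chi$ or $Z_i$ on $S+Z$ shows that
$$J(S+Z)_{ii}\le\min\{1,I_{e_i}(S)\}.\tag{2.2}$$

The first lemma turns an integration by parts formula with random coefficients into a bound on Fisher information, by taking a convex combination of independent copies.

**Lemma 2.2.** *Let $\xi$ be a bounded random vector in $\mathbb R^n$, let $V$ be a subspace, and let $\kappa\ge2$. Suppose that a random linear map $M:V\to V$ and a random vector $\zeta\in V$ satisfy, for all $v\in V$ and $f\in C^1$,*
$$E[Mv\cdot\nabla f(\xi)]=E[(\zeta\cdot v)f(\xi)],$$
$$EMv=v,\qquad E|Mv|^2\le\kappa|v|^2,\qquad E(\zeta\cdot v)^2\le\sigma^2|v|^2.$$
*Put $\beta=(1-1/\kappa)^{1/3}$ and $\epsilon_j=(1-\beta)\beta^{j-1}$. Let $S=\sum_{j\ge1}\epsilon_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Then $I_v(S)\le27\kappa\sigma^2|v|^2$ for $v\in V$.*

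*Proof.* Take independent copies $(\xi_j,M_j,\zeta_j)$ of the triple. Put $r_0=v$ and $r_j=r_{j-1}-M_jr_{j-1}/\kappa$. Expanding the square gives $E|r_j|^2\le\beta^{3j}|v|^2$. The vector $r_{j-1}$ does not depend on the $j$th triple, so conditioning on the other triples gives
$$E[(r_{j-1}-r_j)\cdot\nabla f(S)]=E[(\zeta_j\cdot r_{j-1})f(S)]/(\kappa\epsilon_j).$$
Since $E\zeta=0$ (take $f=1$), the terms of $\chi=\sum_j\zeta_j\cdot r_{j-1}/(\kappa\epsilon_j)$ are orthogonal. Thus
$$E\chi^2\le\sigma^2|v|^2\kappa^{-2}(1-\beta)^{-3}\le27\kappa\sigma^2|v|^2.$$
Summing the identities over $j$ shows that $\chi$ is a score in the direction $v$. □

The second lemma produces a log-concave prior on $K$ from a distribution that is merely close to $K$. The divergence theorem is used on a convex set, as it is by Hartigan [10], but here the set is a space of paths.

**Lemma 2.3.** *Let $K\subset\mathbb R^n$ be compact and convex, and let $\Psi\ge0$ be a convex $C^1$ function on $\mathbb R^n$. Suppose that bounded random vectors $S$ and $\vartheta\in K$ satisfy*
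$$\operatorname{tr}J(S+Z)+E|S-\vartheta|^2+E\Psi(\vartheta)\le k.$$
*Then some log-concave prior $\mu$ on $K$, with covariance $\Sigma$, satisfies*
$$\operatorname{tr}(I+\Sigma)^{-1}+\int\Psi\,d\mu\le168k.$$

*Proof.* By translation we may assume $0\in K$. We may also assume that $K$ has interior points, since otherwise we can thicken it and take a weak limit.

Let $\varphi$ be the standard Gaussian density and put $w=e^{-\Psi}1_K$. The operator $f\mapsto\varphi*(wf)$ on $L^2(w)$ is compact and positive definite, and its kernel is positive. Its normalized iterates, started at $1$, converge to a principal eigenfunction $h$. This function is smooth and positive on $\mathbb R^n$, and it is log-concave by (B).

Give $(\theta_0,\dots,\theta_N)\in K^{N+1}$ the density proportional to
$$h(\theta_0)h(\theta_N)\prod_{t=0}^Nw(\theta_t)\prod_{t=1}^N\varphi(\theta_t-\theta_{t-1}).\tag{2.3}$$
This is a stationary chain. Its marginal $\mu\propto wh^2$ is log-concave, and the law of $(\theta_0,\theta_1)$ does not depend on $N$. Put $\alpha=n-E|\theta_1-\theta_0|^2$.

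Consider $\eta=(\theta_0+\theta_1+Z)/2$. Given $\eta$, the vectors $\theta_0,\theta_1$ are independent, with common density proportional to $wh(\theta)e^{-|\eta-\theta|^2}$. The density $q$ of $\eta$ is proportional to the square of the integral of this function. Hence
$$J(\eta)=-E\nabla^2\log q(\eta)=4I-8E\operatorname{Cov}(\theta_0\mid\eta),$$
and $\operatorname{tr}J(\eta)=4\alpha$. Since $\operatorname{Cov}\eta\preceq I+\Sigma$, the Cramér–Rao inequality yields $\operatorname{tr}(I+\Sigma)^{-1}\le4\alpha$. It remains to prove
$$\alpha+\int\Psi\,d\mu\le42k.\tag{2.4}$$

For $z\in(\mathbb R^n)^N$, let $\Phi(z)=\sum_{t=1}^N\Psi(z_1+\dots+z_t)$ if all these partial sums lie in $K$, and let $\Phi(z)=\infty$ otherwise. The Moreau envelope
$$F(y)=\min_z\{\tfrac12|y-z|^2+\Phi(z)\}$$
is convex and $C^1$, and the minimum is attained at $y-\nabla F(y)$. With $y=2x+2G$, define
$$c(x)=E_G[y-\nabla F(y)]=2x-E_G\nabla F(y).$$
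Then $c$ is smooth. Jensen's inequality gives $\Phi(c(x))\le E_GF(y)$, and Gaussian integration by parts gives $\operatorname{div}c=2nN-E_G[G\cdot\nabla F(y)]$.

Describe a path by $\theta_0$ and its increments $x=(\theta_t-\theta_{t-1})_{t=1}^N$. The path $(0,c(x))$ lies in $K^{N+1}$. Therefore the vector field $v=(0,c(x))-(\theta_0,x)$ points into this convex set along its boundary. Writing the density (2.3) as $e^{-U}$, we obtain from the divergence theorem
$$E[\operatorname{div}v-v\cdot\nabla U]\le0.$$
Below, $O(1)$ means bounded as $N\to\infty$. We have $\operatorname{div}v=\operatorname{div}c-nN-n$, and convexity of $\Psi$ gives
$$v\cdot\nabla U\le x\cdot(c-x)+\Phi(c)-\sum_{t=1}^N\Psi(\theta_t)+O(1).$$
Substituting, and then using convexity of $F$, we find
$$\begin{aligned}N\Big(\alpha+\int\Psi\,d\mu\Big)&\le E[F(y)+(G-x)\cdot\nabla F(y)]+O(1)\\&\le EF(x+3G)+O(1)\\&\le EF(\sqrt{10}\,G)+O(1).\end{aligned}\tag{2.5}$$
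The last inequality is (C). It applies because $x$ is centered by stationarity and, by (B), has a log-concave density with respect to the Gaussian law.

To bound (2.5), let $p$ be the density of $Y=S+Z$, and put $a(Y)=E[\vartheta\mid Y]\in K$. Since $a(Y)-Y=E[\vartheta-S\mid Y]+\nabla\log p(Y)$, we have $\|a(Y)-Y\|_2\le2\sqrt k$. Also $E\Psi(a(Y))\le k$.

As $S$ is bounded, $\nabla\log p$ is Lipschitz. Thus, with $B$ a Brownian motion,
$$dY_t=5\nabla\log p(Y_t)\,dt+\sqrt{10}\,dB_t$$
has a stationary solution with marginal density $p$. Take $G_t=B_t-B_{t-1}$, and let $z$ have partial sums $a(Y_1),\dots,a(Y_N)$. Then $E\Phi(z)\le Nk$, and for $t\ge2$,
$$\|z_t-\sqrt{10}\,G_t\|_2\le5\sqrt k+4\sqrt k.$$
Hence $EF(\sqrt{10}\,G)\le42Nk+O(1)$. Letting $N\to\infty$ in (2.5) proves (2.4). □

*Proof of Theorem 2.1.*

**Step 1: $\gamma_G(\Omega)\le2\gamma_P(T)$.** Let $k_x(s)=\prod_ie^{-s_i}s_i^{x_i}/x_i!$. The classical Poisson representation of the noncentral chi-square law says that, when $R(\theta)=\tau$, the vector $s=R(\theta+Z)$ has density $E_\tau k_X$.

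By convexity of Fisher information, there is a least favorable prior on $\Omega$ that is invariant under rotation of each pair of coordinates. By (A), the minimax rule then has components $(1-\phi_i(R(y)))y_i$, where
$$\phi_i=-\partial_i\log\sum_x\omega(x)k_x$$
and $\omega$ is the marginal law of $X$. Both $\phi_i$ and $\partial_i\phi_i$ are bounded, because $\omega(x+e_i)\le\omega(x)\max_T\tau_i$. By Stein's formula, the risk of the $i$th component is
$$2E\big[1+s_i\phi_i(s)^2-2\partial_i(s_i\phi_i(s))\big].\tag{2.6}$$

Put $\psi_i(x)=\int\phi_ik_x$ and $\delta_i(x)=x_i(1-\psi_i(x))$. If $\tau_i=0$, this estimator has risk zero. If $\tau_i>0$, the identity $E[X_if(X)]=\tau_iEf(X+e_i)$ shows that its risk is
$$E\big[1+(X_i+1)\psi_i(X+e_i)^2-2\{(X_i+1)\psi_i(X+e_i)-X_i\psi_i(X)\}\big].$$
We have $s_ik_x=(x_i+1)k_{x+e_i}$ and $s_i\partial_ik_x=(x_i-s_i)k_x$. So the term in braces equals $\int\partial_i(s_i\phi_i)k_X$, and the quadratic term is at most $\int s_i\phi_i^2k_X$ by Jensen's inequality. The risk is therefore at most half of (2.6), and $2\rho_P(T)\le\rho_G(\Omega)$.

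**Step 2: $\Gamma(T)\lesssim g$, where $g=\gamma_G(\Omega)$.** On $\mathbb R^{2n}$ define
$$W(y)=\min_{\tau\in T}\sum_i\frac{(\tau_i-R_i(y)-2)^2}{1+R_i(y)},\qquad \mathcal E(u)=4\int|\nabla u|^2+\int Wu^2.$$
Let $\theta$ have a least favorable law on $\Omega$. Let $p_1$ and $p$ be the densities of $\theta+Z$ and $Y=\theta+Z+Z'$. Write $\nabla_i$ and $\Delta_i$ for the gradient and Laplacian in the $i$th pair of coordinates. Differentiating the Gaussian kernel gives
$$E[R_i(\theta)\mid Y=y]-R_i(y)-2=2y_i\cdot\nabla_ip/p+2\Delta_ip/p.$$
The vector $E[R(\theta)\mid Y]$ lies in $T$ by convexity. Hence
$$W\le\sum_i\big(16|\nabla_ip/p|^2+8(\Delta_ip/p)^2\big).$$
With $\chi_i=\nabla_i\log p_1(\theta+Z)$, we have $\nabla_ip/p=E[\chi_i\mid Y]$ and $\Delta_ip/p=-E[\chi_i\cdot Z'_i\mid Y]$. Since $\sum_iE|\chi_i|^2=g$, it follows that $\mathcal E(\sqrt p)\le25g$.

We next select a scale for every coordinate. For $b\in\{1,4,16,\dots\}^n$, let $e(b)$ be the minimum of $\mathcal E(u)$ over $u\in H^1_0(\{R_i<b_i\text{ for all }i\})$ with $\int u^2=1$. The first Dirichlet eigenvalue of the unit disc exceeds $1$, so $e(b)\ge2\sum_i1/b_i$. Truncating $\sqrt p$ shows that $e(b_*,\dots,b_*)\le26g$ for some large $b_*$.

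Choose $b$ to minimize $e(b)-\sum_i1/b_i$ subject to $b_i\le b_*$ for all $i$. Then
$$e(b)\le52g,\qquad\sum_i1/b_i\le26g.\tag{2.7}$$
Let $u$ attain $e(b)$, let $\tilde Y$ have density $u^2$, and put $\xi=R(\tilde Y)$. We claim that
$$E\xi_i\ge b_i/200\quad\text{whenever }b_i>1.\tag{2.8}$$

Put $q=P(\xi_i>b_i/16)$; we may assume $q<1$. Let $\eta(y)$ equal $1$ when $R_i\le b_i/16$, equal $0$ when $R_i\ge b_i/4$, and be linear in $|y_i|$ in between. There $|\nabla\eta|^2=8/b_i$. Testing the Euler equation of $u$ against $\eta^2u$ gives the usual localization identity [7],
$$\mathcal E(\eta u)=e(b)\int\eta^2u^2+4\int|\nabla\eta|^2u^2.$$
So replacing $b_i$ by $b_i/4$ raises $e$ by at most $32q/(b_i(1-q))$. By the choice of $b$, it raises $e$ by at least $3/b_i$. Thus $q\ge3/35$, which proves (2.8).

Integration by parts in $y_i$ gives
$$E[\xi_i\partial_if(\xi)]=-E\big[(1+\tilde Y_i\cdot\nabla_iu(\tilde Y)/u(\tilde Y))f(\xi)\big].$$
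The factor multiplying $f$ has mean zero, so its second moment is at most $2b_i\int|\nabla_iu|^2$. For each $i$ with $b_i>1$, apply Lemma 2.2 with $V=\mathbb Re_i$, $M=\xi_i/E\xi_i$ and $\kappa=200$. This is allowed by (2.8) and $0\le\xi_i\le b_i$. The vector $S=\sum_j\epsilon_jR(\tilde Y^{(j)})$, built from independent copies of $\tilde Y$, is the same for every $i$, and
$$b_iI_{e_i}(S)\lesssim\int|\nabla_iu|^2.$$
By (2.7), at most $26g$ indices have $b_i=1$. Hence (2.2) yields $\operatorname{tr}J(D_b^{-1/2}S+Z)\lesssim g$.

Let $\tau(y)$ attain the minimum defining $W(y)$, and put $\tau^*=\sum_j\epsilon_j\tau(\tilde Y^{(j)})\in T$. Since $1+\xi_i\le2b_i$, Jensen's inequality gives
$$E\sum_i\frac{(\tau_i^*-S_i)^2}{b_i}\le4EW(\tilde Y)+8\sum_i\frac1{b_i}\lesssim g.$$
Let $\Psi(x)=\sum_i(x_i-\sqrt{b_i})_+^2$. As $S_i\le b_i$, the same bound holds for $E\Psi(D_b^{-1/2}\tau^*)$. Lemma 2.3 now gives a log-concave prior on $D_b^{-1/2}T$ whose mean $\bar x$ and covariance $\Sigma$ satisfy
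$$\operatorname{tr}(I+\Sigma)^{-1}+\Psi(\bar x)\lesssim g.$$
After a slight contraction toward a positive point of the set, we may assume that $\bar x$ is positive.

Let $\mu$ be the corresponding prior on $T$. Then $\Lambda_\mu=Q^{-1/2}\Sigma Q^{-1/2}$, where $Q=\operatorname{diag}(\bar x_i/\sqrt{b_i})$. Since $b_i\ge1$, the number $r$ of entries of $Q$ exceeding $2$ is at most $\Psi(\bar x)$. The matrix $\Sigma^{1/2}Q^{-1}\Sigma^{1/2}$ has the same eigenvalues as $\Lambda_\mu$, and it dominates $\Sigma/2$ minus a matrix of rank at most $r$. By eigenvalue interlacing,
$$\Gamma(\mu)\le r+2\operatorname{tr}(I+\Sigma)^{-1}\lesssim g.$$

**Step 3: both infima in (2.1) are $\lesssim\Gamma(T)$.** We first record an information inequality of the kind used in [4]. For any random $\tau\in T_b$ and any vectors $v_1,\dots,v_n$,
$$\max\{\gamma_P(T_b),\gamma_G(D_b^{-1/2}T_b)\}\le4\sum_ib_i\big\{I_{v_i}(\tau)+|D_b^{-1/2}(e_i-v_i)|^2\big\}.\tag{2.9}$$

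To prove it, let $X$ be the observation in either model. Let $\sigma_j^2\in[b_j,2b_j]$ be the variance of $X_j$ given $\tau$, and put $\ell_j=(X_j-\tau_j)/\sigma_j^2$. It suffices to consider bounded estimators. Write $\delta_i=X_i-\phi(X)$. One minus the Bayes risk of $\delta_i$ equals
$$E[2\phi\ell_i-\phi^2/\sigma_i^2].\tag{2.10}$$
Since $E_\tau[\phi\ell]=\nabla E_\tau\phi$, splitting $e_i$ into $v_i$ and $e_i-v_i$ gives
$$E[\phi\ell_i]\le\|\phi\|_2\big\{I_{v_i}(\tau)^{1/2}+|D_b^{-1/2}(e_i-v_i)|\big\}.$$
Use $\sigma_i^2\le2b_i$ and maximize over $\|\phi\|_2$ to obtain (2.9).

Now fix a log-concave prior $\mu$ on $T$ with positive mean $m$, and write $\Lambda=\Lambda_\mu$ and $L=\Lambda(I+\Lambda)^{-1}$. The prior is the law of $m+D_m^{1/2}\Lambda^{1/2}\xi$, where $\xi$ is bounded, centered and log-concave with identity covariance. If $\Lambda$ is singular, we use independent uniform coordinates on its kernel.

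By (D), $|E[(\xi\cdot v)f(\xi)]|\le\sqrt{\kappa_0}\,|v|\,\|\nabla f(\xi)\|_2$. As in Courtade et al. [6], the Riesz theorem supplies a map $M$ satisfying the hypotheses of Lemma 2.2 with $V=\mathbb R^n$, $\zeta=\xi$, $\kappa=\kappa_0$ and $\sigma=1$. The equality $EM=I$ follows by taking $f$ linear. We obtain a random $S\in T$ with $ES=m$ and
$$I_v(S)\le27\kappa_0|w|^2\quad\text{for }v=D_m^{1/2}\Lambda^{1/2}w.\tag{2.11}$$
Closely related bounds appear in recent work on reverse Faber–Krahn inequalities [5, 22], and we claim no novelty for (2.11).

Choose $v_i=m_i^{-1/2}D_m^{1/2}Le_i$. Then
$$\begin{aligned}\sum_im_iI_{v_i}(S)&\le27\kappa_0\operatorname{tr}\Lambda(I+\Lambda)^{-2}\lesssim\Gamma(\mu),\\ \sum_im_i|D_m^{-1/2}(e_i-v_i)|^2&=\operatorname{tr}(I-L)^2\le\Gamma(\mu),\\ \sum_im_i|D_m^{-1}v_i|^2&=\sum_j(L^2)_{jj}/m_j\le\Gamma(\mu).\end{aligned}\tag{2.12}$$
For the last line, (B) gives $\Lambda_{jj}\le m_j$. Therefore $1-L_{jj}\ge1/(1+m_j)$, and $(L^2)_{jj}\le L_{jj}\le m_j(1-L_{jj})$.

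We localize to a random rectangle, adapting the averaging device of Lieb [16]. Let $U$ be independent of $S$, with the variables $U_j/m_j$ independent and of density $4\sin^2(2\pi t)$ on $[0,1/2]$. This density has Fisher information $16\pi^2$. Let $(S',U')$ be an independent copy of $(S,U)$, and put
$$A=S+U,\quad A'=S'+U',\quad \tau=\frac{m+S+S'}3,\quad b=\frac{m+A+A'}6.$$
Then $\tau\in T_b$, $b\ge m/6$ and $Eb\le m$, coordinatewise.

Let $\chi_i$ and $\chi_i^U$ be the scores of least norm of $S$ and $U$ in the direction $v_i$. Moving $(S,U)$ in the direction $(v_i,-v_i)$ leaves $A$ fixed. Testing against products $f_1(S)f_2(A)$ therefore shows that $\chi_i-\chi_i^U$ is a score for the conditional law of $S$ given $A$. Put $H_i(A)=E[(\chi_i-\chi_i^U)^2\mid A]$, so that
$$EH_i=I_{v_i}(S)+16\pi^2|D_m^{-1}v_i|^2.$$
Given $(A,A')$, the vectors $S$ and $S'$ are independent, and either can be used to move $\tau$. Thus
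$$I_{v_i}(\tau\mid A,A')\le9\min\{H_i(A),H_i(A')\}.$$
Having two copies lets us separate the random variance $b_i$ from this information:
$$E[b_i\min\{H_i(A),H_i(A')\}]\le\tfrac16E[(m_i+A_i')H_i(A)+A_iH_i(A')]\le m_iEH_i.$$
Apply (2.9) conditionally on $(A,A')$. By (2.12) and the bounds on $b$, its right side has expectation $\lesssim\Gamma(\mu)$. Some realization of $b$ therefore satisfies this bound. Taking the infimum over $\mu$ completes the step.

**Step 4.** Since $T_b\subset T$, Steps 1–3 give
$$\Gamma(T)\lesssim\gamma_G(\Omega)\le2\gamma_P(T)\le2\inf_b\gamma_P(T_b)\lesssim\Gamma(T).$$
Finally, fix $b$. Apply Lemma 2.3 to $K=D_b^{-1/2}T_b$, with $\Psi=0$ and with $S=\vartheta$ least favorable. The resulting prior on $T_b$ has mean at most $2b$, so $\Gamma(T)\le336\,\gamma_G(K)$. Together with Step 3, this proves (2.1). □

**Remark 2.1.** Product priors often give good upper bounds on $\Gamma(T)$. For lower bounds, any orthonormal vectors $w_i$ satisfy
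$$\Gamma(\mu)\ge\sum_i(1+w_i^\top\Lambda_\mu w_i)^{-1}.$$
In the two examples below, $m_i=E_\mu\tau_i$, and $w_i$ is the unit vector along $\sqrt{m_i}\,e_i-\sqrt{m_{i-1}}\,e_{i-1}$, with $m_0=0$. Vectors $w_i$ with indices of the same parity are orthonormal.

(a) Let $T=\{0\le\tau_1\le\dots\le\tau_n\le m\}$. Applying (B) to the spacings gives $w_i^\top\Lambda_\mu w_i\le2(\sqrt{m_i}-\sqrt{m_{i-1}})^2$. This is at most $8m/n^2$ for at least half of the indices. The uniform prior on $\prod_i[(i-1)m/n,im/n]$ gives a matching upper bound, and so
$$\gamma_P(T)\asymp\frac{n^3}{n^2+m}.$$

(b) Let $n\ge2$, $h\ge0$, $a>0$ and $m\ge h+a$. Let $T$ consist of all $\tau\in[h,m]^n$ with $|\tau_i-\tau_{i-1}|\le a$ for $i\ge2$. The quadratic form of $\Lambda_\mu$ is at most $a^2/m_i$ at $w_i$, and at most $m_i$ at $e_i$. The smaller of these is at most $2a^2/(h+a)$. Using the even indices, and the uniform prior on $[h,h+a]^n$, we find
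$$\gamma_P(T)\asymp\frac{n(h+a)}{h+a+a^2}.$$

**Remark 2.2.** Convexity cannot be dropped. Fix $m>0$, and let $T$ be the union of the boxes $\prod_i[0,1+m\sigma(i)/n]$ over all permutations $\sigma$. On any $T_b$, the estimator $2b_iX_i/(1+2b_i)$ gives, as $n\to\infty$,
$$\gamma_P(T_b)\ge\sum_i\frac1{3+2mi/n}\sim\frac n{2m}\log(1+2m/3).$$

On the other hand, draw the $\tau_i$ independently from the density $f(t)=6m^{-1}(1-2t/m)^2$ on $[0,m/2]$. By the Glivenko–Cantelli theorem, $P(\tau\in T)\to1$. An estimator with bounded risk on $T$ has $\delta_i=0$ when $x_i=0$. After truncation to $[0,m+1]$, its risk is therefore $O(n)$ on the support of this prior. Integration by parts in (2.10) bounds its gain per coordinate by $\int tf'^2/f=12/m$. Hence $\gamma_P(T)\le12n/m+o(n)$, and the two gains differ by a factor of order at least $\log m$.

## 3. Linear estimation under quadratic loss

Let $\rho$, $\rho_L$ and $\rho_A$ denote the minimax, linear minimax and affine minimax risks for Poisson means under the loss $\sum_i(\delta_i-\tau_i)^2$. MacGibbon et al. [18] showed that $\rho_L([0,m])=m^2/(1+m)$. They found numerically that the Ibragimov–Hasminskii constant
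$$\mu_L=\sup_m\rho_L([0,m])/\rho([0,m])$$
equals $4$. We need only that it is finite. This follows from the van Trees inequality with a squared cosine prior on $[m/2,m]$, which gives $\rho([0,m])\ge m^2/(2m+16\pi^2)$.

In Remark 3.1 of [17] it is conjectured that the sets on which linear estimators are nearly minimax differ for the two losses. It is further conjectured that, under quadratic loss, linear estimators can be arbitrarily inefficient on $\ell_1$-bodies, as in the Gaussian case [8]. The first conjecture is true and the second is false.

**Theorem 3.1.**

*(i) If $T$ is compact and rectangularly convex at $0$, and $H=\max_{\tau\in T}\sum_i\tau_i^2/(1+\tau_i)$, then $H/\mu_L\le\rho(T)\le4H$.*

*(ii) If $T=\{\tau\ge0:\sum_i\tau_i/m_i\le1\}$ with all $m_i>0$, then $\rho_L(T)\le\mu_L\,\rho(T)$.*

*(iii) If $1<p<2$, $n\ge2$ and $T=\{\tau\in\mathbb R^n_+:\sum_i\tau_i^p\le n^{p-1}\}$, then*
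$$\rho_L(T)\ge\rho_A(T)\ge\tfrac1{32}\,n^{(p-1)(2-p)/p}\,\rho(T).$$

*Proof.* (i) Minimax risks add over the coordinates of a hyperrectangle $[0,\tau]\subset T$, which gives the lower bound. For the upper bound, the estimator $X_i1\{X_i\ge2\}$ has risk
$$\tau_i(1-e^{-\tau_i})+2\tau_i^2e^{-\tau_i}\le4\tau_i^2/(1+\tau_i).$$

(ii) Put $m=\max_im_i$. On $T$ we have $\sum_i\tau_i\le m$ and $\sum_i\tau_i^2\le m^2$. So $mX/(1+m)$ has risk at most $m^2/(1+m)$. Since $T$ contains a segment $[0,m]$ of a coordinate axis, $\rho(T)\ge\rho([0,m])$.

(iii) Put $m=n^{1-1/p}$. Since $t^2/(1+t)\le t^p$, part (i) gives $\rho(T)\le4m^p$. Consider the prior with mass $1/2$ at $mn^{-1/p}(1,\dots,1)$ and mass $1/(2n)$ at each $me_i$. Its covariance has $n-1$ eigenvalues equal to $\lambda=m^2/(2n)$, and every coordinate has the same mean $d\ge\lambda$. The best affine estimator therefore has Bayes risk at least $(n-1)\lambda d/(\lambda+d)\ge m^2/8$. □

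The sets in (iii) are convex and rectangularly convex at $0$. By [11], linear estimators are within a factor 1.251 of minimax on them under information-normalized loss.

## 4. Conclusion

For compact convex constraints in finite dimension, the gain in the Poisson problem has the same order as the gain in two Gaussian problems. One is obtained by the polydisc transform, and the other by freezing the variances on the hardest rectangle. This order can be computed from the first two moments of log-concave priors.

The constants obtained here are large, and it would be useful to know their best values. Theorem 2.1 concerns $n-\rho_P(T)$, so it does not give the order of $\rho_P(T)$ when that risk is small compared with $n$. A description of that regime is still needed for estimating the intensity of a Poisson process under information-normalized loss.
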